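# Prior Forgetting without Task Dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear transformer pretrained on tasks scattered around a common center first learns the center and later forgets it in favor of the context [Lee, 2025]. This forgetting is driven by the dispersion of the tasks and stops when the dispersion is zero. In this paper, we show that a transformer pretrained on a *single* task still forgets it, once it has two layers and is trained by stochastic gradient descent (SGD). We derive the exact dynamics of SGD for long contexts in high dimension and analyze them globally. With any amount of label noise, at every depth $L\ge2$ and every stable learning rate, the prior strength tends to zero and the in-context strength tends to one. The model then performs unseen tasks as well as the one it was trained on. With clean labels, a learning rate near the stability limit has nearly the same effect. Neither happens with one layer or with gradient flow. The cause is that weight fluctuations in earlier layers look like task dispersion to later layers, and we compute this effective dispersion.

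## 1 Introduction

In-context learning (ICL) has two modes. A model may recognize a task that it knows from pretraining, or it may learn the task from the demonstrations [Pan et al., 2023]. The second mode is usually attributed to the diversity of the pretraining tasks. A model that has seen few tasks memorizes them, and a general learner appears only when there are many [Raventós et al., 2023].

Lee [2025] gives a solvable model of the competition between the two modes. Regression tasks are drawn around a center $\mu$ with total variance $b$, the *task dispersion*. One linear attention layer has a *prior strength*, which weights $\mu$, and an *in-context strength*, which weights the demonstrated task. Under gradient flow the prior strength rises and then returns to zero (*prior forgetting*), while the model grows more sensitive to irrelevant demonstrations (*in-context overfitting*).

For small $b$, the forgetting rate is proportional to $b$, and at $b=0$ the prior is kept forever. This seems inevitable. With one task, the demonstrations are independent of the query and its label, so the Bayes predictor ignores them. We nevertheless ask:

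> Can a transformer forget the only task it has ever seen?

It can. We stack $L$ layers of Lee's type and train them by plain SGD with learning rate $\eta=h/d$, where $d$ is the input dimension and $0<h<2$. Table 1 summarizes the outcome.

| Training | $L=1$ | Any $L\ge2$ |
|---|---|---|
| Gradient flow | $1/2$ | at least $1/2$ |
| SGD, clean labels | $1/2$ | at most $\sqrt{2/h-1}$ in magnitude |
| SGD, noisy labels | $1/2$ | $0$ |

Table 1: **Long-time prior strength after pretraining on one task**, for long contexts in high dimension. The in-context strength is one minus the entry.

The mechanism is as follows. SGD keeps the weights that store the task fluctuating. A layer writes its fluctuation into the label of every token, so the next layer receives a regression problem with a random residual task. It can remove the error only by learning that task from the context. Once it does so, it also overrides the prior supplied by the earlier layers.

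## 2 Related Work

Linear attention can implement gradient descent on the demonstrations [Von Oswald et al., 2023]. Its optima and training dynamics have been studied for one layer [Ahn et al., 2023, Zhang et al., 2024a], for noncentral tasks [Zhang et al., 2024b, Lee, 2025], and for looped or deep models [Gatmiry et al., 2024, Bordelon et al., 2025]. In these works, the randomness of the tasks is what makes the context worth using.

The number of tasks needed for ICL is studied by Raventós et al. [2023], Wu et al. [2024] and Lu et al. [2025]. Kwon et al. [2026] and Turnbull and Simon [2026] give more recent accounts of task diversity. ICL can also be transient and give way to memorization [Singh et al., 2023]. We obtain the opposite order with one task. To our knowledge, it has not been shown before that optimizer noise alone can replace task diversity.

Two works are close in spirit. Chan et al. [2024] argue that ICL is preferred while the in-weight predictor is less accurate. Anand et al. [2025] maintain ICL experimentally by repeatedly resetting the embeddings. In our setting, SGD supplies a persistent in-weight error without any intervention.

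Several of our tools come from the theory of SGD. The high-dimensional limit follows the method of Saad and Solla [1995] and Ben Arous et al. [2022]. Our balance identities are conservation laws of gradient flow [Du et al., 2018] broken by noise, as in Ziyin et al. [2024]. That SGD selects minima by their stability is an idea of Wu et al. [2018], and Ma and Ying [2021] relate perturbations of first-layer weights to perturbations of the input.

As the learning rate vanishes, label noise is known to reduce sharpness along the set of minimizers [Blanc et al., 2020, Li et al., 2022]. Theorem 4.7 is a quantitative instance of this principle, and its contribution is to identify the regularizer with a multi-task ICL risk. Our main result, Theorem 4.3, lies outside that regime. It holds from initialization and for the whole stable range of learning rates.

## 3 Settings

We describe the data in Section 3.1, the model in Section 3.2 and the training in Section 3.3. Appendix A collects the notation.

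### 3.1 In-Context Linear Regression with Little or No Task Dispersion

**Assumption 3.1 (Prompts).** Let $\|\mu\|=1$ and $b,\nu\ge0$. Each prompt is generated from independent draws

$$w\sim\mathcal N\big(\mu,\tfrac bdI_d\big),\qquad x_i\sim\mathcal N(0,I_d),\qquad \varepsilon_i\sim\mathcal N(0,\nu^2),$$

with labels $y_i=w^\top x_i+\varepsilon_i$ for $i\le n+1$. The query is $x=x_{n+1}$.

Lee [2025] takes $b>0$ and $\nu=0$. Our main interest is *single-task pretraining*, $b=0$.

### 3.2 Stacked Transformer and Prior/In-Context Strength

The input $Z_0\in\mathbb R^{(d+1)\times(n+1)}$ has columns $(x_i,y_i)$ for $i\le n$ and last column $(x,0)$. For $\ell=1,\dots,L$, let

$$Z_\ell=Z_{\ell-1}+\frac1nP_\ell Z_{\ell-1}MZ_{\ell-1}^\top QZ_{\ell-1},\qquad P_\ell=-\begin{bmatrix}0&0\\p_\ell^\top&\kappa_\ell\end{bmatrix},\tag{1}$$

where $Q=\operatorname{diag}(I_d,0)$ and $M=\operatorname{diag}(I_n,0)$. The prediction is $\hat y=-[Z_L]_{d+1,n+1}$. It has the form $\hat w^\top x$ (Appendix B).

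Each layer is Lee's two-parameter layer, with two changes. We reverse the sign of $P_\ell$, so that strengths are positive. We also train the whole vector $p_\ell$, so the model is not told the direction of $\mu$. Write

$$p_\ell=\alpha_\ell\mu+\xi_\ell\quad(\xi_\ell\perp\mu),\qquad u_\ell=1-\kappa_\ell,\qquad \pi_\ell=\prod_{j>\ell}u_j .$$

For long contexts, $\pi_\ell$ is the fraction of what layer $\ell$ writes that reaches the output. In particular, $\pi_L=1$.

**Definition 3.2 (Strengths).** The *prior strength*, the *in-context strength* and the *output fluctuation* are

$$\alpha=\sum_\ell\pi_\ell\alpha_\ell,\qquad \kappa=1-\prod_\ell u_\ell,\qquad \xi=\sum_\ell\pi_\ell\xi_\ell .$$

For bounded weights, $n\ge d$ and any demonstrated task $w$, Lemma C.1 gives

$$\hat w=\alpha\mu+\kappa w+\xi+O\Big((1+\|w\|)\sqrt{d/n}\Big)\tag{2}$$

in root mean square. Thus $\alpha$ and $\kappa$ measure task recognition and task learning, as they do for one layer.

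### 3.3 Pretraining by SGD

All $p_\ell$ and $\kappa_\ell$ start at zero. Each step draws one fresh prompt and takes a gradient step on $\frac12(y_{n+1}-\hat y)^2$ with constant learning rate $\eta=h/d$. Step $k$ corresponds to time $t=k\eta$.

We track the state $s=(a,u,C)$, where

$$a=(\alpha_\ell)_\ell,\qquad u=(u_\ell)_\ell,\qquad C=(\xi_\ell^\top\xi_j)_{\ell,j}.$$

With $\pi=(\pi_\ell)_\ell$, define

$$R=1-\kappa=u_1\pi_1,\qquad T=1-\alpha-\kappa=R-a^\top\pi,\qquad \mathcal E=T^2+bR^2+\pi^\top C\pi.$$

By (2), $\mathcal E$ is the long-context limit of the training risk $\mathbb E\|w-\hat w\|^2$.

## 4 Main Results

We first reduce SGD to an ordinary differential equation (Theorem 4.1). We then show that the prior is learned (Theorem 4.2) and forgotten (Theorems 4.3 and 4.5). Finally, we identify the task distribution that SGD creates, in a model whose attention weights are also learned (Theorem 4.7). All proofs are in Appendix D.

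### 4.1 Training Dynamics

Let $\Pi=\pi\pi^\top$ and $\tau=\frac h2(\nu^2+\mathcal E)$. Consider the system

$$\dot a=T\pi,\qquad \dot u=-\tfrac12\nabla_u\mathcal E,\qquad \dot C=-\Pi C-C\Pi+2\tau\Pi,\tag{3}$$

started from $a=0$, $u=(1,\dots,1)$ and $C=0$.

**Theorem 4.1 (Training Dynamics).** *Fix $L\ge1$, $b,\nu\ge0$ and $0<h<2$. The solution $s(t)$ of (3) exists and is bounded on $[0,\infty)$. For every $t_*>0$ there is a constant $K$ such that, for all $n\ge d$ and $0<\epsilon\le1$, the SGD states $s_k$ satisfy*

$$\mathbb P\Big(\max_{k\le t_*/\eta}\|s_k-s(k\eta)\|\ge\epsilon\Big)\le\frac K\epsilon\Big(\frac1{\sqrt d}+\sqrt{\frac dn}\Big).$$

The term $2\tau\Pi$ is the gradient noise. Setting $h=0$ gives $C\equiv0$ and the gradient flow of the long-context risk.

For $L=1$ we have $\pi=1$, and the noise does not affect the strengths:

$$\dot\alpha=1-\alpha-\kappa,\qquad \dot\kappa=1-\alpha-\kappa+b(1-\kappa).$$

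These are the dynamics of Lee [2025] for long contexts. At $b=0$ they give $\alpha=\kappa=(1-e^{-2t})/2$ for every $h$ and $\nu$. For $L\ge2$, the vector $\pi$ depends on the in-context strengths, and the noise acts on them through $\pi^\top C\pi$.

### 4.2 Prior Forgetting on a Single Task

**Theorem 4.2 (The Prior Is Learned First).** *There is a constant $K=K(L,\nu)$ such that, for $b\ge0$ and $0\le h\le1$, the solution of (3) satisfies*

$$\alpha(t)\ge\tfrac12-e^{-t}-K(b+h)(1+t).$$

*More precisely, $|T(t)|\le e^{-t}+K(b+h)$ and $-Kh\le\kappa(t)\le\frac12+K(b+h)(1+t)$.*

Taking $b=h=0$ shows that gradient flow on one task never forgets it, at any depth. SGD behaves differently.

**Theorem 4.3 (Prior Forgetting).** *Let $L\ge2$, $b,\nu\ge0$ and $0<h<2$, and define the effective dispersion*

$$\beta=\frac{h\nu^2}{2-h}.$$

*The solution of (3) satisfies*

$$\int_0^\infty\Big[(1-\alpha-\kappa)^2+(b+\beta)(1-\kappa)^2\Big]dt\le\frac{1+L\beta}{2-h}.\tag{4}$$

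*If $b+\beta>0$, then $\alpha(t)\to0$ and $\kappa(t)\to1$. If $\nu>0$, then also $(\alpha_L,\kappa_L)\to(0,1)$ and $\pi^\top C\pi\to\beta$.*

The dispersion of the data and the dispersion created by SGD enter the left side of (4) only through their sum. The last layer converges to the strengths that Lee's model reaches on dispersed tasks. The range of $h$ is sharp: if $h\ge2$ and $\nu>0$, the solution is unbounded by (8) below.

The two theorems also determine the time scale. Fix $L\ge2$ and $\nu>0$, and let $b+h$ be small. The total time during which $\alpha\ge1/4$ is

$$\Theta\big(1/(b+h)\big).$$

The lower bound follows from Theorem 4.2, and the upper bound from (4) and $\alpha^2\le2T^2+2R^2$. For one layer, the corresponding time is $\Theta(1/b)$.

For the discrete algorithm, a number of prompts linear in $d$ is enough.

**Corollary 4.4 (One Task Suffices).** *Let $L\ge2$, $b=0$, $\nu>0$, $0<h<2$ and $\epsilon>0$. For every sufficiently large $t$ there is a constant $K$ with the following property. If $d\ge K$ and $n\ge Kd$, then with probability at least $1-\epsilon$, the weights after $\lfloor td/h\rfloor$ steps satisfy*

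$$\Big|\,\mathbb E\|\hat w-w\|^2-\beta\,\Big|\le\epsilon(1+\|w\|^2)\qquad\text{for every }w\in\mathbb R^d,$$

*where the expectation is over a new prompt with task $w$.*

The remaining error $\beta$ is the fluctuation of the last layer, which no later layer can correct. It is the same for $\mu$ as for any other task, and it tends to zero with $h$.

### 4.3 Generalization Risk

We now apply Lee's demonstration-query task irrelevance at test time. The demonstrated task $w$ and the query task $w_q$ are independent draws from $\mathcal N(\mu,\frac{b'}dI_d)$. By (2), the generalization risk $\mathbb E\|w_q-\hat w\|^2$ and its gap to $\mathbb E\|w-\hat w\|^2$ have the long-context limits

$$\mathcal L_{\rm test}=T^2+b'(1+\kappa^2)+\pi^\top C\pi,\qquad \Delta\mathcal L=2b'\kappa .$$

Take $L\ge2$, $b=0$, $\nu>0$ and $0<b'<4$. The risk starts at $1+b'$. At time $h^{-1/2}$ it is at most $\frac54b'+o(1)$ as $h\to0$, by Theorem 4.2 and the bound $\|C\|\le Kh$ in its proof. By Theorem 4.3, it later rises to $2b'+\beta$.

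The u-shaped curve of in-context overfitting therefore appears even though no pretraining demonstration carried information about its query.

### 4.4 Clean Labels and Large Learning Rates

With $b=\nu=0$, the gradient noise vanishes together with the loss. A large learning rate still forces the model to give up the prior.

**Theorem 4.5 (Forgetting without Label Noise).** *Let $L\ge2$, $b=\nu=0$ and $0<h<2$. Then $\mathcal E(t)\to0$, and $u(t)$, $\alpha(t)$ and $\kappa(t)$ converge. Their limits satisfy*

$$\alpha+\kappa=1,\qquad \alpha^2\le\sum_{\ell<L}\pi_\ell^2\le\frac2h-1 .$$

At initialization $\|\pi\|^2=L$, so the fluctuations amplify themselves whenever $h>2/L$. Training nevertheless converges for every $h<2$, because the later layers learn to suppress the earlier ones. As $h\uparrow2$, the limiting prior strength tends to zero uniformly in the depth.

### 4.5 The Task Distribution Created by SGD

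In (1), the matrix $Q$ is fixed. We now show that one task can also teach the attention weights. Consider a linear layer that subtracts $p^\top x_i$ from every label, followed by an attention module:

$$\hat y=p^\top x+\sum_{i\le n}\gamma_i(\phi)\,(y_i-p^\top x_i).\tag{5}$$

The weights $\gamma_i$ may be any functions of $(x_1,\dots,x_n,x)$ that are twice continuously differentiable in the parameter $\phi$. In this subsection, the demonstrations have noise variance $\nu_0^2\ge0$ and the query has noise variance $\nu^2>0$. Put

$$m=x-\sum_{i\le n}\gamma_ix_i,\qquad \omega=\sum_{i\le n}\gamma_i\varepsilon_i,\qquad H(\phi)=\mathbb E[mm^\top].$$

On task $w$, the prediction error is $\varepsilon_{n+1}+(w-p)^\top m-\omega$. If $p=\mu$ and the tasks were drawn from $\mathcal N(\mu,vI_d)$, the mean squared error would be

$$\mathcal L_v(\phi)=\nu^2+v\operatorname{tr}H(\phi)+\mathbb E\,\omega^2 .$$

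**Assumption 4.6 (Regularity).** There are a convex compact set $\mathcal K$ and a constant $\Lambda\ge1$ such that $H\succeq\Lambda^{-1}I_d$ on $\mathcal K$. Moreover, the suprema over $\mathcal K$ of the norms of $m$, of $\omega/\sqrt\eta$ and of their first two $\phi$-derivatives have $L^8$ norm at most $\Lambda$.

**Theorem 4.7 (Single-Task SGD Follows Multi-Task Gradient Flow).** *Under Assumption 4.6, let $\bar\phi$ solve*

$$\dot{\bar\phi}=-\tfrac12\nabla\mathcal L_v(\bar\phi),\qquad v=\frac{\eta\nu^2}2 .$$

*Suppose that $\mathcal K$ contains the ball of radius $1/\Lambda$ about $\bar\phi(t)$ for all $t\le t_*/\eta$. Run SGD on (5) with the single task $\mu$, starting from $p_0=\mu$ and $\phi_0=\bar\phi(0)$. Then, for $0<\epsilon\le1/\Lambda$,*

$$\mathbb P\Big(\max_{k\le t_*/\eta^2}\big[\|\phi_k-\bar\phi(k\eta)\|+\|p_k-\mu\|^2\big]\ge\epsilon\Big)\le\frac{K\sqrt\eta}\epsilon,$$

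*where $K$ depends only on $d$, $\dim\phi$, $\nu$, $\Lambda$ and $t_*$.*

SGD thus generates Lee's noncentral task model by itself. Its dispersion is $vd=h\nu^2/2$, which agrees with $\beta$ to first order in $h$.

Taking $\gamma_i=x^\top Ax_i/n$ turns (5) into the GD-$\beta$ model of Zhang et al. [2024b], with a trainable key-query matrix $A\in\mathbb R^{d\times d}$.

**Corollary 4.8 (Learning the Key-Query Matrix).** *Fix $d$, $\nu$, $t_*$ and $c>0$. Run single-task SGD on this model from $(p,A)=(\mu,0)$. As $\eta\to0$ with $\nu_0^2\le cn\eta$,*

$$\max_{k\le t_*/\eta^2}\Big\|A_k-\kappa_\eta\big(1-e^{-k\eta^2\nu^2/(2\kappa_\eta)}\big)I_d\Big\|\to0\quad\text{in probability},$$

*where*

$$\kappa_\eta=\frac n{n+d+1+2\nu_0^2/(\eta\nu^2)}.$$

The starting point is the Bayes predictor for the pretraining data, so gradient flow would never move. With clean demonstrations, SGD leaves it for $\frac n{n+d+1}I_d$, the optimum for isotropic random tasks [Ahn et al., 2023].

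When the demonstrations are as noisy as the query, $\kappa_\eta=n/(n+2/\eta)+O(\eta)$. The model then weighs the context as if its own weights were worth $2/\eta$ examples. The context dominates once it is longer than that.

## 5 Conclusion

Prior forgetting does not require task dispersion. With two or more layers, SGD creates its own dispersion, and a transformer trained on one task becomes an in-context learner for all tasks. Reliance on the context is therefore not, by itself, evidence that the context was informative during pretraining.

Our global results concern fixed key-query matrices, a constant learning rate and batch size one. They take $d\to\infty$ and $n/d\to\infty$ before $t\to\infty$. The result for learned attention uses a small learning rate and a separate linear layer for the prior. We do not treat stacks in which every key-query matrix is trained, where SGD might instead reduce the noise by switching off early layers.

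## A Some Notations

| Symbol | Meaning |
|---|---|
| $d,\ n,\ L$ | dimension, context length, depth |
| $b,\ \nu^2$ | task dispersion, label noise variance |
| $\eta=h/d$ | learning rate |
| $\beta=h\nu^2/(2-h)$ | effective dispersion |
| $\alpha,\ \kappa$ | prior strength, in-context strength |
| $R,\ T$ | $1-\kappa$ and $1-\alpha-\kappa$ |
| $u_\ell,\ \pi_\ell,\ \Pi$ | $1-\kappa_\ell$, $\ \prod_{j>\ell}u_j$ and $\pi\pi^\top$ |
| $C$ | Gram matrix of the fluctuations $\xi_\ell$ |
| $\mathcal E,\ \tau$ | limiting training risk, and $\frac h2(\nu^2+\mathcal E)$ |

We write $z_+=\max(z,0)$. In Appendix D, $\Delta$ denotes the increment over one SGD step and $\mathbb E_k$ the expectation given the first $k$ steps. The constant $K$ may change from line to line.

## B Transformer Parameterization and Task $\hat w$

Let $G=\frac1n\sum_{i\le n}x_ix_i^\top$ and $\zeta=\frac1n\sum_{i\le n}\varepsilon_ix_i$. The update (1) changes only the last row. Its entries obey

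$$y_j^{(\ell)}=y_j^{(\ell-1)}-\frac1n\sum_{i\le n}\big(p_\ell^\top x_i+\kappa_\ell y_i^{(\ell-1)}\big)x_i^\top x_j .$$

By induction, $y_j^{(\ell)}=y_j^{(0)}-\hat w_\ell^\top x_j$, where the residual task $r_\ell=w-\hat w_\ell$ satisfies

$$r_0=w,\qquad r_\ell=(I-\kappa_\ell G)r_{\ell-1}-Gp_\ell-\kappa_\ell\zeta .$$

Since $y^{(0)}_{n+1}=0$, the prediction is $\hat w^\top x$ with $\hat w=\hat w_L$.

Differentiating the recursion gives $\partial r_L/\partial p_\ell=-B_\ell$ and $\partial r_L/\partial u_\ell=c_\ell$, where

$$B_\ell=G\prod_{j>\ell}(I-\kappa_jG),\qquad c_\ell=\Big[\prod_{j>\ell}(I-\kappa_jG)\Big](Gr_{\ell-1}+\zeta).$$

The matrices $B_\ell$ are symmetric. With the prediction error $\rho=\varepsilon_{n+1}+x^\top r_L$, one SGD step is

$$\Delta p_\ell=\eta\rho\,B_\ell x,\qquad \Delta u_\ell=-\eta\rho\,x^\top c_\ell .\tag{6}$$

## C Moment Bounds for Long Contexts

Let $\bar r=Rw-\alpha\mu-\xi$. This is the value of $r_L$ at $G=I$ and $\zeta=0$. Under Assumption 3.1, $\mathbb E\bar r=T\mu-\xi$ and $\mathbb E\|\bar r\|^2=\mathcal E$.

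**Lemma C.1.** *Let $n\ge d$ and $1\le q<\infty$, and let the state $s$ range over a bounded set. Then $\|B_\ell-\pi_\ell I\|_{\rm op}$ has $L^q$ norm at most $K\sqrt{d/n}$. Given $w$, the vectors $r_L-\bar r$ and $c_\ell-\partial\bar r/\partial u_\ell$ have $L^q$ norm at most $K(1+\|w\|)\sqrt{d/n}$. The constant does not depend on $d$, $n$ or $w$.*

*Proof.* The singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt d+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Hence $\|G-I\|_{\rm op}$ is $O(\sqrt{d/n})$ in every $L^q$. The same holds for $\|\zeta\|$, because given the label noise, $\zeta$ is centered Gaussian with covariance $n^{-2}\sum_{i\le n}\varepsilon_i^2\,I_d$.

The norms $\|p_\ell\|^2=\alpha_\ell^2+C_{\ell\ell}$ are bounded. Expand each difference in powers of $G-I$. The number of terms depends only on $L$. Each term contains a factor $G-I$ or $\zeta$, and at most one factor $w$. Hölder's inequality completes the proof. $\square$

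## D Proofs

We first record a positivity property. Suppose that a symmetric matrix $Y(t)$ satisfies $\dot Y=-\Pi Y-Y\Pi+f\Pi$, with a scalar $f\ge0$ and $Y(t_0)\succeq0$. Then

$$Y(t)\succeq0\quad(t\ge t_0),\qquad \frac{d}{dt}\operatorname{tr}Y=-2\pi^\top Y\pi+f\|\pi\|^2 .\tag{7}$$

Indeed, if $\Phi$ is the transition matrix of $\dot z=-\Pi z$, then

$$Y(t)=\Phi(t,t_0)Y(t_0)\Phi(t,t_0)^\top+\int_{t_0}^tf(t')\,\Phi(t,t')\Pi(t')\Phi(t,t')^\top dt'.$$

In particular, $C\succeq0$ and $\mathcal E,\tau\ge0$ along (3). To see this, replace $\tau$ by $\tau_+$. The modified solution has $C\succeq0$ by (7), hence $\tau\ge0$, so it also solves (3).

**Lemma D.1 (Balance Identities).** *Let $h\ge0$ and*

$$N_\ell=u_\ell^2+\alpha_\ell^2+C_{\ell\ell},\qquad V_\ell=u_\ell^2+\sum_{j\ge\ell}\alpha_j^2-\sum_{j<\ell}C_{jj}.$$

*As long as the solution of (3) exists,*

$$\dot N_L=h\nu^2-(2-h)\mathcal E,\tag{8}$$

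$$\frac{d}{dt}\big(N_\ell-u_{\ell+1}^2\big)=2\tau\pi_\ell^2\qquad(\ell<L),\tag{9}$$

*and $V_\ell\le1$ for all $\ell$. In particular, $u_1^2\le1$.*

*Proof.* Write $\partial_\ell=\partial/\partial u_\ell$. We have $u_\ell\partial_\ell R=R$ and $u_\ell\partial_\ell\pi_j=\pi_j\mathbf 1\{j<\ell\}$. Therefore $u_\ell\partial_\ell T=T+\sum_{j\ge\ell}\alpha_j\pi_j$, and

$$u_\ell\dot u_\ell=-T^2-bR^2-T\sum_{j\ge\ell}\alpha_j\pi_j-\sum_{j<\ell}\pi_j(C\pi)_j .$$

Also,

$$\alpha_j\dot\alpha_j=T\alpha_j\pi_j,\qquad \tfrac12\dot C_{jj}=-\pi_j(C\pi)_j+\tau\pi_j^2 .$$

Adding these three equations at $\ell=j=L$ gives $\dot N_L=2(\tau-\mathcal E)$, which is (8). Adding them at $j=\ell$ and subtracting $u_{\ell+1}\dot u_{\ell+1}$ gives (9). Finally,

$$\tfrac12\dot V_\ell=-T^2-bR^2-\tau\sum_{j<\ell}\pi_j^2\le0,$$

and $V_\ell(0)=1$. $\square$

The next lemma is the main step. By (8), $N_L$ can increase only while the risk is below $\beta$. This requires the fluctuations $C$ to fall short of $\beta I$. We introduce a matrix $D$ that accounts for the shortfall, and show that its trace pays for every increase of $N_L$.

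**Lemma D.2 (Lyapunov Function).** *Let $0\le h<2$ and $\Omega=\sum_{\ell<L}\pi_\ell^2$. The solution of (3) is global and bounded. For $h\le1$, the bound depends only on $L$ and $\nu$. There is a function $\Gamma(t)\to0$ such that*

$$\Gamma\ge T^2+bR^2+\beta\Omega,\qquad \Gamma\ge\mathcal E-\beta,\qquad \int_0^\infty\Gamma\,dt\le\frac{1+L\beta}{2-h}.$$

*Moreover, $\|C(t)\|_{\rm op}\le\beta+h\int_0^t\|\pi\|^2\Gamma\,dt'$.*

*Proof.* We work on the maximal interval of existence. By the definition of $\beta$,

$$2\tau=2\beta+h(\mathcal E-\beta),\qquad \dot N_L=(2-h)(\beta-\mathcal E).\tag{10}$$

Let $f=(\beta-\mathcal E)_+$, so that $0\le f\le\beta$. Define $D$ by

$$\dot D=-\Pi D-D\Pi+hf\,\Pi,\qquad D(0)=\beta I_L .$$

By (10), the matrix $\tilde D=C+D-\beta I_L$ solves the same equation with $f$ replaced by $(\mathcal E-\beta)_+$, and $\tilde D(0)=0$. Both $D$ and $\tilde D$ are positive semidefinite by (7). Put

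$$q=\pi^\top D\pi,\qquad \Gamma=T^2+bR^2+\beta\Omega+\pi^\top\tilde D\pi .$$

Since $\|\pi\|^2=1+\Omega$, substituting $C=\beta I_L-D+\tilde D$ into $\mathcal E$ gives

$$\mathcal E-\beta=\Gamma-q .\tag{11}$$

The two lower bounds on $\Gamma$ follow.

We claim that $f\|\pi\|^2\le q$. This is clear if $f=0$. If $f>0$, then (11) and $f\le\beta$ give

$$q=f+\Gamma\ge f+\beta\Omega\ge f(1+\Omega).$$

By (7), it follows that $\frac{d}{dt}\operatorname{tr}D\le-(2-h)q$. By (10) and (11), $\dot N_L=(2-h)(q-\Gamma)$. Hence

$$\frac{d}{dt}\big(N_L+\operatorname{tr}D\big)\le-(2-h)\Gamma .$$

The function $N_L+\operatorname{tr}D$ is nonnegative and starts at $1+L\beta$. This proves the integral bound, and it bounds $N_L$ and $D$.

For $\ell<L$, we have $2\tau\le2\beta+h\Gamma$ and $\beta\pi_\ell^2\le\Gamma$. Thus (9) gives

$$N_\ell(t)\le u_{\ell+1}(t)^2+\int_0^t(2+h\pi_\ell^2)\,\Gamma\,dt' .$$

Because $\pi_\ell$ involves only $u_{\ell+1},\dots,u_L$, downward induction on $\ell$ bounds every $N_\ell$. Since $C\succeq0$, the whole state is bounded, and the solution is global. For $h\le1$ we have $\beta\le\nu^2$ and $2-h\ge1$, so these bounds depend only on $L$ and $\nu$.

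The pair $(s,D)$ is bounded and has bounded derivative, so $\Gamma$ is Lipschitz in time. A nonnegative, integrable, Lipschitz function tends to zero. The last claim follows from $C\preceq\beta I_L+\tilde D$ and the trace formula (7) for $\tilde D$. $\square$

*Proof of Theorem 4.1.* Lemma D.2 gives existence and boundedness. Let $F$ be the polynomial vector field of (3), and let $\delta=d^{-1/2}+(d/n)^{1/2}$. Let $k_*$ be the first $k$ with $\|s_k-s(k\eta)\|\ge\epsilon$. For $k<k_*$, the state lies in a fixed bounded set, so Lemma C.1 applies. All moments of $\|w\|$ are bounded uniformly in $d$.

Average (6) first over the query and then over the rest of the prompt:

$$\mathbb E_k\Delta p_\ell=\eta\,\mathbb E_k[B_\ell r_L]=\eta\pi_\ell(T\mu-\xi)+O(\eta\delta),$$

$$\mathbb E_k\Delta u_\ell=-\eta\,\mathbb E_k[c_\ell^\top r_L]=-\tfrac\eta2\,\partial_\ell\mathcal E+O(\eta\delta).$$

The first error is measured in Euclidean norm. The inner product with $\mu$ gives the drift of $\alpha_\ell$.

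With $W=B_\ell(I-\mu\mu^\top)B_j$, we have

$$\Delta C_{\ell j}=\xi_\ell^\top\Delta p_j+\xi_j^\top\Delta p_\ell+\eta^2\rho^2\,x^\top Wx .$$

The first two terms have total mean $-\eta(\Pi C+C\Pi)_{\ell j}+O(\eta\delta)$. By the Gaussian fourth-moment formula, the average of the third term over the query is

$$\eta^2\big[(\nu^2+\|r_L\|^2)\operatorname{tr}W+2r_L^\top Wr_L\big].$$

Now $\eta^2d=h\eta$, and $d^{-1}\operatorname{tr}W=\pi_\ell\pi_j+O(\delta)$ in every $L^q$. The mean of the third term is therefore $2\eta\tau\pi_\ell\pi_j+O(\eta\delta)$. Altogether,

$$\mathbb E_k\Delta s=\eta F(s_k)+O(\eta\delta).$$

Except for the third term above, every term of $\Delta s$ has the form $\eta\rho\,x^\top z$, where $z$ is independent of the query and $\|z\|$ has bounded moments. The third term is at most $\eta^2\rho^2\|W\|_{\rm op}\|x\|^2$ in magnitude, which is $O(\eta)$ in $L^2$. Hence $\mathbb E_k\|\Delta s\|^2\le K\eta^2$.

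For $k\le\min(k_*,t_*/\eta)$, summing the increments gives

$$s_k-s(k\eta)=\eta\sum_{i<k}\big[F(s_i)-F(s(i\eta))\big]+\mathcal M_k+O(\delta).$$

Here $\mathcal M$ is a stopped martingale, and the error includes the $O(\eta)$ discretization error of (3). Doob's inequality gives $\mathbb E\max_k\|\mathcal M_k\|\le K\sqrt\eta\le K\delta$. By the discrete Grönwall inequality, the expected maximum of $\|s_k-s(k\eta)\|$ over this range is at most $K\delta$. Markov's inequality finishes the proof. $\square$

*Proof of Theorem 4.2.* All constants here depend only on $L$ and $\nu$. Lemma D.2 and $\beta\le h\nu^2$ give $\|C\|\le Kh$. Then $V_\ell\le1$ gives $u_\ell^2\le1+Kh$. Every product $u_1\cdots u_\ell$ is therefore at most $\lambda=1+Kh$ in magnitude. In particular, $\kappa\ge-Kh$ and $|\partial_\ell R|\le\lambda|\pi_\ell|$.

Let $\nabla$ be the gradient in $(a,u)$. The system (3) gives $(\dot a,\dot u)=-T\nabla T+O(b+h)$, and

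$$\|\nabla T\|^2=\sum_\ell\big[\pi_\ell^2+(\partial_\ell T)^2\big]\ge1 .$$

Consequently, for almost every $t$,

$$\frac{d}{dt}|T|\le-|T|\,\|\nabla T\|^2+K(b+h).\tag{12}$$

Since $T(0)=1$, this proves the bound on $T$.

By the inequality of arithmetic and geometric means,

$$|\nabla R^\top\nabla T|\le\lambda\sum_\ell|\pi_\ell|\,|\partial_\ell T|\le\tfrac\lambda2\|\nabla T\|^2 .$$

Thus $\dot R\ge-\frac\lambda2|T|\|\nabla T\|^2-K(b+h)$. Combining this with (12) gives

$$\frac{d}{dt}\big(R-\tfrac\lambda2|T|\big)\ge-K(b+h).$$

Hence $R(t)\ge1-\frac\lambda2-K(b+h)t$. The remaining claims follow from $\kappa=1-R$ and $\alpha=R-T$. $\square$

*Proof of Theorem 4.3.* Since $L\ge2$ and $u_1^2\le1$, we have $R^2\le\pi_1^2\le\Omega$. Therefore

$$T^2+(b+\beta)R^2\le\Gamma .$$

Lemma D.2 now gives (4). If $b+\beta>0$, it also gives $T\to0$ and $R\to0$, that is, $\alpha\to0$ and $\kappa\to1$.

If $\nu>0$, then $\beta>0$, so $\Omega\to0$ and $\pi\to(0,\dots,0,1)$. Hence $u_L=\pi_{L-1}\to0$. Since the state is bounded, $\alpha_L=\alpha-\sum_{\ell<L}\pi_\ell\alpha_\ell\to0$. Each of $\mathcal E$, $N_L$ and $\pi^\top C\pi$ then equals $C_{LL}+o(1)$. By (10),

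$$\dot N_L=(2-h)(\beta-N_L)+o(1),$$

so $N_L\to\beta$ and $\pi^\top C\pi\to\beta$. $\square$

*Proof of Corollary 4.4.* Let $0<\epsilon'\le1$. By Theorem 4.3, the quantities $|R|$, $|\alpha|$ and $|\pi^\top C\pi-\beta|$ are below $\epsilon'$ at every sufficiently large $t$. Fix such a $t$. By Theorem 4.1, if $d$ and $n/d$ are large, the corresponding SGD quantities are below $2\epsilon'$ with probability at least $1-\epsilon$.

On this event, (2) shows that $\hat w-w-\xi$ has $L^2$ norm at most $(2\epsilon'+K\sqrt{d/n})(1+\|w\|)$, for every $w$. Also $\|\xi\|^2=\pi^\top C\pi$. The claim follows by choosing $\epsilon'$ small in terms of $\epsilon$ and $\beta$, and then $n/d$ large. $\square$

*Proof of Theorem 4.5.* Here $\beta=0$ and $2\tau=h\mathcal E$. By Lemma D.2, the state is bounded, $\mathcal E\to0$ and $\int_0^\infty\mathcal E\,dt<\infty$.

*Step 1: $u$ converges.* Let $g=-\dot u$, so that

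$$g_\ell=T\,\partial_\ell T+(\partial_\ell\pi)^\top C\pi .$$

Since $\|C\pi\|^2\le\|C\|_{\rm op}\,\pi^\top C\pi$, each of $T$, $C\pi$ and $g$ is $O(\sqrt{\mathcal E})$. Define the positive semidefinite matrix

$$J_{\ell j}=\partial_\ell T\,\partial_jT+(\partial_\ell\pi)^\top C\,\partial_j\pi .$$

We differentiate $g_\ell$ along (3). There are three contributions.

- The motion of $u$ contributes $-(Jg)_\ell+O(\mathcal E)$.
- The motion of $a$ contributes $-\|\pi\|^2\,T\partial_\ell T+O(\mathcal E)$.
- The motion of $C$ contributes $-\|\pi\|^2(\partial_\ell\pi)^\top C\pi+O(\mathcal E)$.

Thus $\dot g=-(J+\|\pi\|^2I)g+O(\mathcal E)$. Since $\|\pi\|\ge1$, we get $\frac{d}{dt}\|g\|\le-\|g\|+K\mathcal E$ almost everywhere. Hence $\int_0^\infty\|g\|\,dt<\infty$, and $u$ converges. As $T\to0$, both $\kappa$ and $\alpha=R-T$ converge, and their limits sum to one.

*Step 2: $\mathcal E$ never vanishes.* Differentiating along (3) gives

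$$\dot{\mathcal E}=-2\|g\|^2-2\|\pi\|^2\mathcal E+h\|\pi\|^4\mathcal E\ge-K\mathcal E,$$

and $\mathcal E(0)=1$.

*Step 3: $\lim\|\pi\|^2\le2/h$.* Suppose otherwise. Then $h\|\pi\|^4-2\|\pi\|^2$ has a positive limit. For a large time $t_0$, let $\hat C$ record the fluctuations injected after $t_0$:

$$\dot{\hat C}=-\Pi\hat C-\hat C\Pi+h\mathcal E\,\Pi,\qquad \hat C(t_0)=0 .$$

Applying (7) to $\hat C$ and to $C-\hat C$ gives

$$0\preceq\hat C\preceq C,\qquad \operatorname{tr}\hat C\le\epsilon_0:=h\int_{t_0}^\infty\|\pi\|^2\mathcal E\,dt .$$

Put $e=\pi^\top\hat C\pi$, so that $0\le e\le\mathcal E$. We have

$$|\dot\pi^\top\hat C\pi|\le K\|g\|\sqrt{\epsilon_0e}\le K\sqrt{\epsilon_0}\,\mathcal E,$$

with $K$ independent of $t_0$. Therefore

$$\dot e=-2\|\pi\|^2e+h\|\pi\|^4\mathcal E+2\dot\pi^\top\hat C\pi\ge\big(h\|\pi\|^4-2\|\pi\|^2-K\sqrt{\epsilon_0}\big)\mathcal E .$$

Since $\epsilon_0\to0$ as $t_0\to\infty$, Step 2 shows that for large $t_0$ the right side is positive on $[t_0,\infty)$. Then $e$ increases strictly from zero, which contradicts $e\le\mathcal E\to0$.

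In the limit, therefore, $\alpha^2=R^2\le\Omega=\|\pi\|^2-1\le2/h-1$. $\square$

*Proof of Theorem 4.7.* We use a perturbed test function [Kushner, 1984]. We may assume that $\eta$ is small and $\sqrt\eta\le\epsilon$, since otherwise the claim holds by enlarging $K$. Let $\bar k=\lfloor t_*/\eta^2\rfloor$. Let $k_*$ be the first $k$ with $\|\phi_k-\bar\phi(k\eta)\|\ge\epsilon$, or $\bar k$ if that is smaller. For $k<k_*$ we have $\phi_k\in\mathcal K$. In this proof, $\partial_j=\partial/\partial\phi_j$ is a coordinate derivative.

*Step 1: one-step moments.* Put $z=(\mu-p)/\sqrt\eta$ and $\chi=z^\top m-\omega/\sqrt\eta$. The prediction error is $\rho=\varepsilon_{n+1}+\sqrt\eta\,\chi$, and SGD reads

$$\Delta z=-\sqrt\eta\,\rho\,m,\qquad \Delta\phi=-\eta^{3/2}\rho\,\nabla_\phi\chi .$$

The query noise is independent of the other variables, and $\omega$ has mean zero given the covariates. With $Y=1+\|z\|^4$, Assumption 4.6 gives

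$$\mathbb E_k\Delta z=-\eta Hz,\qquad \mathbb E_k[\Delta z\Delta z^\top]=\eta\nu^2H+O\big(\eta^2(1+\|z\|^2)\big),\tag{13}$$

$$\mathbb E_k\|\Delta z\|^4\le K\eta^2Y,\qquad \mathbb E_k\|\Delta\phi\|^2\le K\eta^3Y.\tag{14}$$

Since $\mathbb E_k\chi^2=z^\top Hz+\mathbb E\omega^2/\eta$, the $j$-th coordinate of $\mathbb E_k\Delta\phi$ is

$$-\frac\eta2\,\partial_j\mathcal L_v-\frac{\eta^2}2U_j,\qquad U_j=z^\top(\partial_jH)z-\frac{\nu^2}2\operatorname{tr}\partial_jH .\tag{15}$$

*Step 2: bounds on $z$.* For all vectors $z$ and $z'$,

$$\|z+z'\|^4\le\|z\|^4+4\|z\|^2z^\top z'+8\|z\|^2\|z'\|^2+3\|z'\|^4 .$$

Together with (13), (14) and $H\succeq\Lambda^{-1}I$, this gives

$$\mathbb E_k\|z_{k+1}\|^4\le(1-\eta/\Lambda)\|z_k\|^4+K\eta\qquad(k<k_*).$$

As $z_0=0$, it follows that $\mathbb E[Y_k\mathbf 1\{k<k_*\}]\le K$. Moreover, $\|z_{k\wedge k_*}\|^4+K\eta(\bar k-k)$ is a nonnegative supermartingale for $k\le\bar k$. Its maximal inequality gives, for $\lambda>0$,

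$$\mathbb P\Big(\max_{k\le k_*}\eta\|z_k\|^2\ge\lambda\Big)\le K\eta/\lambda^2 .\tag{16}$$

*Step 3: removing $U_j$.* On $\mathcal K$, define

$$S_j(\phi)=\int_0^\infty e^{-tH}(\partial_jH)e^{-tH}dt .$$

Then $HS_j+S_jH=\partial_jH$ and $\operatorname{tr}(HS_j)=\frac12\operatorname{tr}\partial_jH$. The function $S_j$ is bounded and Lipschitz. Extend it to all $\phi$ by projection onto $\mathcal K$. With $S_j$ frozen at $\phi_k$, (13) gives

$$\mathbb E_k\big[z_{k+1}^\top S_jz_{k+1}-z_k^\top S_jz_k\big]=-\eta U_j+O(\eta^2Y_k).\tag{17}$$

By (13) and (14), the quantity in brackets has conditional second moment at most $K\eta Y_k$. By (14) and the Cauchy–Schwarz inequality,

$$\mathbb E_k\big|z_{k+1}^\top[S_j(\phi_{k+1})-S_j(\phi_k)]z_{k+1}\big|\le K\eta^{3/2}Y_k .$$

Let $\psi$ be the vector with coordinates $\phi_j-\frac\eta2z^\top S_j(\phi)z$. The terms $U_j$ in (15) and (17) cancel, leaving

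$$\psi_{k+1}-\psi_k=-\tfrac\eta2\nabla\mathcal L_v(\phi_k)+\Delta\mathcal M_k+\mathcal R_k .$$

Here $\Delta\mathcal M_k$ is a martingale difference with $\mathbb E_k\|\Delta\mathcal M_k\|^2\le K\eta^3Y_k$, and $\mathbb E_k\|\mathcal R_k\|\le K\eta^{5/2}Y_k$. By Step 2, Doob's inequality and $\bar k\le t_*/\eta^2$, the variable

$$\Xi=\max_{k\le k_*}\|\mathcal M_k\|+\sum_{k<k_*}\|\mathcal R_k\|$$

satisfies $\mathbb E\,\Xi\le K\sqrt\eta$.

*Step 4: comparison.* On $\mathcal K$, the field $\nabla\mathcal L_v$ is bounded by $K\eta$ and is $K\eta$-Lipschitz. Also $\psi_0=\bar\phi(0)$ and $\|\psi-\phi\|\le K\eta\|z\|^2$. The discrete Grönwall inequality over at most $t_*/\eta^2$ steps gives

$$\max_{k\le k_*}\|\phi_k-\bar\phi(k\eta)\|\le K\Big(\Xi+\max_{k\le k_*}\eta\|z_k\|^2+\eta^2\Big).$$

Finally, $\|p_k-\mu\|^2=\eta\|z_k\|^2$. If the event in the theorem occurs, it occurs by step $k_*$. Markov's inequality and (16) bound its probability by $K\sqrt\eta/\epsilon+K\eta/\epsilon^2\le K\sqrt\eta/\epsilon$. $\square$

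*Proof of Corollary 4.8.* Here $m=(I-GA^\top)x$ and $\omega=x^\top A\zeta$. Using $\mathbb EG=I$ and $\mathbb EG^2=\frac{n+d+1}nI$, we obtain

$$\mathcal L_v(A)=\nu^2+v\Big(d-2\operatorname{tr}A+\frac{n+d+1}n\|A\|_F^2\Big)+\frac{\nu_0^2}n\|A\|_F^2 .$$

The flow is $\dot{\bar A}=v(I-\bar A/\kappa_\eta)$. Its solution from zero is

$$\bar A(t)=\bar\kappa(t)I,\qquad \bar\kappa(t)=\kappa_\eta\big(1-e^{-vt/\kappa_\eta}\big).$$

It remains to check the hypotheses of Theorem 4.7. Since $\kappa_\eta\le1$, we have $\dot{\bar\kappa}\le v(1-\bar\kappa)$. Hence $0\le\bar\kappa\le1-2c_0$ for $t\le t_*/\eta$, where $c_0=\frac12e^{-\nu^2t_*/2}$. Take $\mathcal K=\{A:\|A\|_{\rm op}\le1-c_0\}$, which contains the Frobenius ball of radius $c_0$ about each such $\bar A(t)$. On $\mathcal K$, Jensen's inequality gives

$$H\succeq(I-A)^\top(I-A)\succeq c_0^2I .$$

Both $m$ and $\omega$ are affine in $A$. At fixed $d$, the moments of $G$ are bounded uniformly in $n$, and $\zeta$ is $O(\nu_0/\sqrt n)=O(\sqrt\eta)$ in every $L^q$. Assumption 4.6 therefore holds with $\Lambda$ independent of $\eta$, $n$ and $\nu_0$, and Theorem 4.7 applies. $\square$
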